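# When Can Transparency Demotivate Careerists? An Exact Bound for Congruence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who cannot commit to a retention rule may obtain worse policy when she observes more. We determine how large this loss can be. The agent's congruence is the weight he puts on the principal's policy payoff, and it is independent of his other private information. The principal makes one retention decision, may randomize, and draws any replacement from the same pool. We compare policy payoffs in her best equilibria. Over all policy problems and monitoring technologies satisfying standard regularity conditions, three worst-case losses coincide: the harm from transparency, the value of commitment, and the value of commitment that remains after information is optimally withheld. Their common value is an explicit distance between the distribution of congruence and its zero-bias transform. When the value of retaining an agent is linear in his congruence, this distance is zero if and only if congruence is normally distributed. In that case the policy-optimal retention contract is an equilibrium under every information structure. With two types, the worst-case loss is at least half of the policy stake.

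## 1 Introduction

Political organizations use one instrument for two purposes. The decision to keep an official is supposed both to reward good work and to select good people. When the time comes to decide, the work has been done and only selection matters.

Consider two examples. A voter would like to announce the reelection standard that best disciplines an incumbent. On election day, she votes for whoever seems the better type (Fearon, 1999). A central government would like to tie a local official's promotion to the success of his reforms. If inspectors report that he worked hard and was unlucky, it wants to promote him anyway. Liu (2020) shows that such a government can do better by not inspecting. Seeing outcomes without seeing implementation makes a performance standard credible.

Liu obtains this conclusion by comparing three information structures in a model with two types. Two general questions remain. When can withholding information replace a contract? And what must be true of an organization for more information to worsen policy at all?

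We answer both for a class of models that places almost no restriction on the policy problem. The agent may have rich private information, several tasks, and arbitrary private costs. His congruence $\theta$ is the weight he puts on the principal's policy payoff. It has distribution $F$ and is independent of everything else he knows. The principal observes a signal and then keeps him or draws a replacement from $F$. We allow her to randomize, and we measure her policy payoff in her best equilibrium.

Our main result is an exact formula. Normalize the policy stake to one, and suppose for now that the value of retaining the agent is linear in $\theta$. Let $F^*$ be the *zero-bias transform* of $F$, which has density $E[(\theta-E\theta)\mathbf 1\{\theta>t\}]/\operatorname{Var}\theta$ at $t$. Define
$$\Delta=\min_{\lambda\ge0}\ \sup_{I\text{ an interval}}|F(I)-\lambda F^*(I)|.$$
The largest possible harm from transparency is $\Delta$. So is the largest possible value of commitment, whether or not the principal may first garble her information.

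The number $\Delta$ vanishes exactly when $F$ is normal. With a normal pool, the policy-optimal retention contract enforces itself in every policy problem, and additional information never lowers the best equilibrium policy payoff. For every other pool, there is a reform problem in which observing implementation as well as outcomes strictly worsens policy. The worst-case loss is $1/9$ for a uniform pool. It is $\max\{\pi,1-\pi\}$ for two types with shares $\pi$ and $1-\pi$. The customary two-type assumption therefore leaves a great deal of room for conflict between selection and discipline.

The reason is a symmetry in the agent's indirect utility. Its derivative in $\theta$ is the policy payoff he delivers. Its derivative in the reward attached to a signal is the probability that he generates that signal. Equating cross derivatives, rewarding a signal improves a type's performance exactly to the extent that slightly more congruent types generate it more often. Incentives thus depend on the *average slope* of the signal's probability in $\theta$. Selection depends on its *covariance* with $\theta$. Stein's identity makes these two proportional for a normal pool. For other pools, the covariance averages the slope under $F^*$ instead of $F$. Our proofs use no smoothness.

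These results contribute to the study of harmful transparency. Crémer (1995), Dewatripont, Jewitt and Tirole (1999), Prat (2005), Fox (2007), Fox and Van Weelden (2012), and Liu (2020) exhibit mechanisms through which information worsens incentives. Prat also gives a necessary and sufficient condition within his model of expertise. Si and Zhou (2026) show that precision can impair screening. We fix the pool and let the problem and the monitoring technology vary, which yields both a characterization and a sharp magnitude. Models in which agents differ in expertise lie outside our class.

A second literature asks when commitment is unnecessary. Glazer and Rubinstein (2004), Hart, Kremer and Perry (2017), and Vohra, Espinosa and Ray (2021) give conditions for a principal who cares about matching her decision to the agent's type. Closest to us, Whitmeyer (2020) shows that optimal garbling replicates commitment when the receiver has two actions and no direct stake in what the sender does. He also gives sufficient conditions for some games in which she has such a stake. That stake is our subject, and in our class of games we obtain a necessary and sufficient condition, together with the exact worst-case loss when it fails. For other conflicts between incentives and accurate evaluation, see Ashworth, Bueno de Mesquita and Friedenberg (2017) and Patty and Penn (2025).

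We borrow several tools. Normally distributed prosocial weights appear in Bénabou and Tirole (2006). The normal covariance identity is due to Stein (1981). The zero-bias transform and its generalizations are due to Goldstein and Reinert (1997, 2005). Our equilibrium construction adapts the idea behind the team-maxmin equilibria of von Stengel and Koller (1997).

## 2 Model

### 2.1 Policy setting

An agent (he) makes policy for a principal (she). He observes a state $\omega$, drawn from a standard Borel space, and chooses a plan $a$ from a compact metric space $A$. A plan may specify a policy, an implementation effort, a report, or all of these.

The plan gives the principal an expected policy payoff $u(a,\omega)\in[0,1]$. It imposes a private cost $c(a,\omega)$ on the agent, which may be negative. Both functions are measurable in $\omega$ and continuous in $a$, and $E\max_a|c(a,\omega)|<\infty$. Retention is worth $R>0$ to the agent. These data form a *policy problem*.

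The agent also knows his congruence $\theta\in\mathbb R$. It is independent of $\omega$ and has a distribution $F$ with finite mean.

### 2.2 Payoffs

The agent and the principal receive, respectively,
$$\theta u(a,\omega)-c(a,\omega)+R\,\mathbf 1\{\text{retention}\}\qquad\text{and}\qquad u(a,\omega)+\alpha g(\theta)\,\mathbf 1\{\text{retention}\}.$$
Here $\alpha>0$, and the *selection index* $g(\theta)$ is the gain from keeping type $\theta$ rather than drawing a replacement.

The *linear index* is $g(\theta)=\theta-E\theta$. Whenever we use it, $F$ has finite positive variance. More generally, we allow any measurable $g$ with $E[(1+|\theta|)|g(\theta)|]<\infty$ such that
$$E[g(\theta)]=0,\qquad h(t):=E[g(\theta)\mathbf 1\{\theta>t\}]\ge0\ \text{ for all }t,\qquad \kappa:=E[\theta g(\theta)]>0.\tag{1}$$
The first condition says that the replacement comes from the incumbent's pool. Given that, the other two hold whenever $g$ is nondecreasing and not almost surely zero.

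### 2.3 Information structures

An information structure $J$ generates a signal $z$ in a standard Borel space. The signal has a jointly measurable density $p(z\mid a,\omega)$ with respect to a $\sigma$-finite measure $\nu$. For each $\omega$, the map $a\mapsto p(\cdot\mid a,\omega)$ is continuous in $L^1(\nu)$.

These conditions always hold when plans and signals are finite. They also cover continuous effort observed with normal noise. They exclude the exact observation of a continuum of effort levels.

A *garbling* of $J$ passes $z$ through a Markov kernel before the principal sees it.

In a *reform problem*, there are finitely many plans $a=(x,e)$. The policy $x$ is the status quo $q$ or a reform $r$, and $e$ describes implementation. The plan and the state determine the distribution of an outcome $y$ with finitely many values. Following Liu (2020), the principal observes $x$ under *Non-Transparency*, $(x,y)$ under *Semi-Transparency*, and $(x,e,y)$ under *Full-Transparency*.

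### 2.4 Timing and strategies

The information structure is commonly known.

1. Nature draws $(\theta,\omega)$.
2. The agent observes both and chooses $a$.
3. The principal observes $z$ and retains or replaces him.

A strategy $\beta$ of the agent measurably assigns a distribution over plans to each $(\theta,\omega)$. A *rule* $\rho$ measurably assigns a retention probability to each signal. Write
$$Q_\rho(a,\omega)=\int\rho(z)p(z\mid a,\omega)\,d\nu(z).$$
Let $u_\beta(\theta)$ be the expected policy payoff delivered by type $\theta$. The principal's *policy payoff* and *selection payoff* are
$$U(\beta)=\int u_\beta\,dF,\qquad S(\rho,\beta)=E_\beta[g(\theta)Q_\rho(a,\omega)].$$
Her total payoff is $U+\alpha S$.

### 2.5 Interpretation

The state can include the agent's ideology, his cost of effort, and pressure from interest groups, provided these are independent of $\theta$. Taking $\theta\in\{-1,1\}$ gives the notion of congruence in Maskin and Tirole (2004). After normalization, the model in Appendix B.5 of Liu (2020) is a special case.

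The agents in Liu's baseline model also have preferences of our form, with $u$ equal to the probability of a successful reform. His principal, however, also counts a fixed loss for each attempted reform. Our welfare statements concern $u$ and do not cover that additional term.

## 3 Analysis

### 3.1 Definitions

A strategy $\beta$ is a *best response* to $\rho$ if it uses only plans that maximize $\theta u-c+RQ_\rho$. We require this at every $(\theta,\omega)$, including types outside the support of $F$. This is harmless, since a strategy can be redefined on a null set.

An *equilibrium* is a pair $(\rho,\beta)$ in which $\beta$ is a best response to $\rho$ and $\rho$ maximizes $S(\cdot,\beta)$. Thus the principal retains when the posterior mean of $g(\theta)$ is positive and replaces when it is negative. Assigning her the prior belief about $\theta$ off the path gives a perfect Bayesian equilibrium. Appendix B.1 shows that our guarantee does not rest on this choice of beliefs.

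For a given policy problem and information structure $J$, define:

- $W(J)$, the supremum of $U$ over equilibria;
- $W^d(J)$, the supremum of $W(J')$ over garblings $J'$ of $J$;
- $W^c(J)$, the supremum of $U(\beta)$ over all rules $\rho$ and best responses $\beta$.

The second is the value of designing what to observe, and the third is the value under commitment. Every rule on a garbled signal induces a rule on the original signal, so
$$W(J)\le W^d(J)\le W^c(J).\tag{2}$$

Let $F^*$ be the distribution with density $f^*=h/\kappa$. Lemma 1 verifies that this is a probability density. Define
$$\Delta(F,g)=\min_{\lambda\ge0}\ \sup_I|F(I)-\lambda F^*(I)|,\tag{3}$$
where $I$ ranges over all intervals, including points and unbounded intervals. The expression being minimized is continuous in $\lambda$, equals $1$ at $\lambda=0$, and is at least $|1-\lambda|$. Hence the minimum is attained at some $\lambda\le2$.

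### 3.2 Equilibria

Let
$$V(\theta,\rho)=E_\omega\max_a\{\theta u(a,\omega)-c(a,\omega)+RQ_\rho(a,\omega)\},\qquad \Psi(\rho)=E[g(\theta)V(\theta,\rho)].$$
The function $\Psi$ measures how much better desirable agents fare than undesirable ones.

**Proposition 1 (Credible rules).** *In every policy problem and information structure:*

1. *$\Psi$ attains its maximum, and every maximizer is the rule of some equilibrium.*
2. *For every rule $\rho$ and best response $\beta$, we have $\Psi(\rho)=\kappa\int u_\beta\,dF^*$.*

A principal without commitment can therefore always implement the contract that would be optimal for the pool $F^*$. Her loss comes from the difference between that pool and the one she faces.

With two types, the difference is large. If $\theta\in\{0,1\}$, then $F^*$ is uniform on $(0,1)$. The rule in Proposition 1 optimizes the behavior of intermediate types who do not exist.

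### 3.3 Welfare comparison

**Theorem 1 (Transparency and commitment).** *Fix $F$ and $g$ as in Section 2. With suprema taken over all policy problems and information structures of that section,*
$$\sup\,[W^d(J)-W(J)]\;=\;\sup\,[W^c(J)-W^d(J)]\;=\;\sup\,[W^c(J)-W(J)]\;=\;\Delta(F,g).$$
*Each supremum is approached in problems with two policies and two effort levels, in which $J$ reveals only the policy.*

The first difference is the harm from seeing too much. The second is the part of the commitment problem that no garbling repairs. They add up to the third, and either one can account for the whole of $\Delta$.

The worst cases have strong career concerns. In one, reform improves policy but is slightly bad news about the agent, so no garbling can make the principal reward it. In the other, reform worsens policy but is slightly good news, so a principal who sees it must reward it.

**Proposition 2 (Normal pools).** *Under the linear index, the following are equivalent.*

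1. *$F$ is normal.*
2. *$W(J)=W^c(J)$ in every policy problem and information structure.*
3. *$W(J)=W^d(J)$ in every policy problem and information structure.*
4. *$W^d(J)=W^c(J)$ in every policy problem and information structure.*
5. *In every reform problem, $W$ is at least as high under Full-Transparency as under Semi-Transparency.*

*If $F$ is normal, every rule that maximizes the policy payoff under commitment is an equilibrium rule. If $F$ is not normal, there is a reform problem with two states, two plans and two outcomes in which every equilibrium under Full-Transparency has a strictly lower policy payoff than every equilibrium under Semi-Transparency.*

Liu's finding that observing implementation can backfire thus extends to every nonnormal pool, for a suitable problem. With a normal pool, individual agents may still pander, and there may be bad equilibria. But the principal's best equilibrium delivers the highest policy payoff that any retention contract could.

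**Proposition 3 (Size of the loss).**

1. *For any index, $\Delta$ is at least the mass of every atom of $F$. With two types in proportions $\pi$ and $1-\pi$, we have $\Delta=\max\{\pi,1-\pi\}$.*
2. *Under the linear index, $\Delta=1/9$ if $F$ is uniform and $\Delta=\exp(-1)$ if $F$ is exponential.*
3. *Let $\theta=(X_1+\dots+X_n)/\sqrt n$ with $n\ge2$, where the $X_i$ are i.i.d. with mean $0$, variance $1$, and $E|X_i|^3=\gamma<\infty$. Under the linear index, $\Delta\le6\gamma/\sqrt{n-1}$.*

When congruence is the sum of many independent traits, commitment is therefore worth little. This holds uniformly over policy problems, monitoring technologies and office rents. The rate is sharp: for fair coin flips, $F$ has an atom of order $n^{-1/2}$.

### 3.4 Policy implications

#### 3.4.1 Institution design

So far we have compared policy payoffs. When the principal can garble her information, the bound extends to her total payoff. A *pass/fail report* is a garbling with two values.

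**Proposition 4 (Reports in place of contracts).** *Fix $\alpha>0$. For every rule $\rho$ and best response $\beta$, some pass/fail report has an equilibrium with total payoff at least*
$$U(\beta)+\alpha S(\rho,\beta)-\Delta(F,g).$$
*No smaller constant works for all policy problems and information structures, even if arbitrary garblings are allowed.*

With a normal pool and the linear index, a pass/fail report replicates commitment however much the principal values selection. In that case, comparing best equilibria, the only reason to withhold information is to improve selection. Appendix B.3 shows that this reason can be real.

#### 3.4.2 Choosing the evaluator

An organization can also delegate retention to an evaluator whose selection index differs from its own.

**Proposition 5 (The right evaluator).** *Suppose $F$ has a locally absolutely continuous density $f$ with $\int(1+|t|)|f'(t)|\,dt<\infty$. An evaluator with index $g=-f'/f$ achieves $W(J)=W^c(J)$ in every policy problem and information structure. Up to positive scaling and $F$-null sets, no other index allowed in Section 2.2 does so.*

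The right evaluator depends only on the pool, so the organization need not know the policy problem to appoint her. For a normal pool, she values congruence linearly. For a logistic pool, $-f'/f$ is proportional to $F-\frac12$, so she values the agent's percentile rank.

## 4 Conclusion

In the retention games studied here, a single feature of the pool governs both the worst-case harm from transparency and the worst-case value of commitment. Selection motives support the optimal contract for a transformed pool. The largest possible policy loss is the distance between the transformed pool and the true one. Under the linear index, the two pools coincide only in the normal case.

A policy argument for shielding such officials from scrutiny therefore depends on the shape of the distribution of their motives. We have not addressed repeated retention decisions, competition among several agents, or wages set by a market.

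## Appendix A: Omitted Proofs

### A.1 Preliminary

We write $\Delta=\Delta(F,g)$ and $E[g;C]=E[g(\theta)\mathbf 1_C]$ for an event $C$.

**Lemma 1.** *The function $f^*$ is a probability density. For every Lipschitz function $v$,*
$$E[g(\theta)v(\theta)]=\kappa\int v'\,dF^*.$$

*Proof.* Write $v(\theta)=v(0)+\int_0^\theta v'(t)\,dt$. Since $Eg=0$ and $E|\theta g|<\infty$, Fubini's theorem gives
$$E[gv]=\int_0^\infty v'(t)E[g;\theta>t]\,dt-\int_{-\infty}^0v'(t)E[g;\theta\le t]\,dt=\int v'(t)h(t)\,dt.$$
Taking $v(t)=t$ gives $\int h=\kappa$. ∎

**Lemma 2.** *Let $\lambda$ attain the minimum in (3). For nondecreasing $v_0,v_1:\mathbb R\to[0,1]$,*
$$\int(v_1-v_0)\,dF\le\Delta+\lambda\int(v_1-v_0)\,dF^*.$$

*Proof.* With $\mu=F-\lambda F^*$,
$$\int(v_1-v_0)\,d\mu=\int_0^1\big[\mu\{v_1>s\}-\mu\{v_0>s\}\big]\,ds.$$
For each $s$, the two sets are nested and differ by an interval. The integrand is therefore at most $\Delta$. ∎

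Let $\mathcal D$ be the convex hull of the functions $\mathbf 1\{\theta>s\}-\mathbf 1\{\theta>t\}$, where $s$ and $t$ are real numbers that are not atoms of $F$.

**Lemma 3.** *For every $\varepsilon>0$, some $D\in\mathcal D$ satisfies $\int D\,dF^*<0$ and $\int D\,dF>\Delta-\varepsilon$.*

*Proof.* Non-atoms are dense. Hence, for every interval $I$, both $\mathbf 1_I$ and $-\mathbf 1_I$ are pointwise limits of members of $\mathcal D$. By bounded convergence,
$$\sup_{D\in\mathcal D}\int D\,d(F-\lambda F^*)\ge\Delta\qquad\text{for every }\lambda\ge0.\tag{4}$$

The set $C=\{(\int D\,dF^*,\int D\,dF):D\in\mathcal D\}$ is convex and bounded. It contains points whose first coordinate is negative. Let $\delta$ be the supremum of the second coordinate over these points.

Then $C$ is disjoint from the open convex set $\{(s_1,s_2):s_1<0,\ s_2>\delta\}$. Separation gives $\lambda_1,\lambda_2\ge0$, not both zero, such that
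$$\lambda_2s_2-\lambda_1s_1\le\lambda_2\delta\quad\text{on }C.$$
Because $C$ has a point with $s_1<0$, we must have $\lambda_2>0$. Applying (4) with $\lambda=\lambda_1/\lambda_2$ gives $\delta\ge\Delta$. ∎

**Lemma 4.** *The following are equivalent: (i) $\Delta=0$; (ii) $F=F^*$; (iii) $F$ has a locally absolutely continuous density $f$ with $kf'=-gf$ almost everywhere, for some $k>0$.*

*Proof.* If $\Delta=0$, then $F$ and $\lambda F^*$ agree on intervals for some $\lambda$. Both $F$ and $F^*$ have mass one, so $F=F^*$. The converse is immediate.

If $F=F^*$, then $f=h/\kappa$ is a density of $F$, and $\kappa f(t)=\int_t^\infty g(s)f(s)\,ds$. This gives (iii).

Under (iii), $f'$ is integrable, so $f$ has a limit at $+\infty$. That limit must be zero. Integrating gives $h=kf$, and so $F^*=F$. ∎

### A.2 Proof of Proposition 1

We use three standard facts. Call a function *Carathéodory* if it is measurable in $(\theta,\omega)$ and continuous in $a$.

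- **Measurable maxima** (Aliprantis and Border, 2006, Theorem 18.19). The maximizers of a Carathéodory function over a measurable correspondence with nonempty compact values form another such correspondence, which has a measurable selection.
- **Compactness** (Balder, 1988, Section 2). Identify strategies that agree almost surely. Give them the weakest topology making $\beta\mapsto E_\beta[\psi]$ continuous for every Carathéodory $\psi$ with $E\max_a|\psi|<\infty$. The resulting space is compact and Hausdorff.
- **Minimax** (Fan, 1953). Let $X$ be compact, Hausdorff and convex, and let $Y$ be convex. If $G$ is affine in each argument and continuous in the first, then $\min_X\sup_YG=\sup_Y\min_XG$.

**The identity.** Let $\beta$ be a best response to $\rho$. Type $\theta'$ can imitate type $\theta$ in every state. Since both face the same distribution of states,
$$V(\theta',\rho)\ge V(\theta,\rho)+(\theta'-\theta)u_\beta(\theta).$$
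Thus $u_\beta(\theta)$ is a subgradient of the convex, 1-Lipschitz function $V(\cdot,\rho)$. In particular, $u_\beta$ is nondecreasing and equals $\partial_\theta V$ Lebesgue-almost everywhere. Lemma 1 gives part 2.

**Existence of a maximizer.** Take a maximizing sequence of rules. Since $L^1(\nu)$ is separable, a subsequence $\rho_n$ converges in the weak-star topology of $L^\infty(\nu)$ to a rule $\rho$.

For each $\omega$, the set $\{p(\cdot\mid a,\omega):a\in A\}$ is norm compact in $L^1(\nu)$. Hence $Q_{\rho_n}(\cdot,\omega)\to Q_\rho(\cdot,\omega)$ uniformly on $A$. Dominated convergence gives $\Psi(\rho_n)\to\Psi(\rho)$.

**Credibility.** Let $\rho^*$ maximize $\Psi$, and let $A^*(\theta,\omega)$ be the set of optimal plans under $\rho^*$. Up to null sets, the best responses to $\rho^*$ are the strategies whose expected loss relative to an optimal plan is zero. That loss is an integrably bounded Carathéodory function. The best responses therefore form a nonempty compact convex set $\mathcal B$.

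For continuous functions $\psi_0,\psi_1$ on $A$,
$$\lim_{\varepsilon\downarrow0}\frac{\max(\psi_0+\varepsilon\psi_1)-\max\psi_0}{\varepsilon}=\max_{a\in\arg\max\psi_0}\psi_1(a).\tag{5}$$
Indeed, the quotient is at least the right side. It is at most $\psi_1(a_\varepsilon)$, where $a_\varepsilon$ maximizes $\psi_0+\varepsilon\psi_1$, and every limit point of $a_\varepsilon$ maximizes $\psi_0$.

Fix a rule $\rho$. Apply (5) with $\psi_0=\theta u-c+RQ_{\rho^*}$ and $\psi_1=R(Q_\rho-Q_{\rho^*})$. The quotients are bounded by $R$ in absolute value, so
$$0\ge\lim_{\varepsilon\downarrow0}\frac{\Psi(\rho^*+\varepsilon(\rho-\rho^*))-\Psi(\rho^*)}{\varepsilon}=R\,E\Big[g(\theta)\max_{a\in A^*(\theta,\omega)}(Q_\rho-Q_{\rho^*})(a,\omega)\Big].$$
Let $\beta_\rho\in\mathcal B$ be a measurable selection attaining the inner maximum. Then
$$S(\rho,\beta_\rho)-S(\rho^*,\beta_\rho)\le0.$$
Such a strategy exists for every $\rho$. By the minimax theorem,
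$$\min_{\beta\in\mathcal B}\sup_\rho\,[S(\rho,\beta)-S(\rho^*,\beta)]=\sup_\rho\min_{\beta\in\mathcal B}\,[S(\rho,\beta)-S(\rho^*,\beta)]\le0.$$
If $\beta^*$ attains the minimum on the left, then $(\rho^*,\beta^*)$ is an equilibrium. ∎

### A.3 Proof of Theorem 1

**Upper bound.** Let $(\rho^*,\beta^*)$ be an equilibrium from Proposition 1. Let $\beta$ be a best response to any rule $\rho$. Both $u_\beta$ and $u_{\beta^*}$ are nondecreasing. Lemma 2 and Proposition 1 give
$$U(\beta)-U(\beta^*)\le\Delta+\frac\lambda\kappa\big[\Psi(\rho)-\Psi(\rho^*)\big]\le\Delta.\tag{6}$$
Thus $W^c-W\le\Delta$. By (2), the other two differences are also at most $\Delta$.

**A family of problems.** Take $D\in\mathcal D$ with $\int D\,dF^*\ne0$, and write it as a convex combination
$$D(\theta)=\sum_{i=1}^np_i\big[\mathbf 1\{\theta>t_i^r\}-\mathbf 1\{\theta>t_i^q\}\big].$$
Let $B=\max_i|t_i^r-t_i^q|$, and let $L\ge B$ be large.

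The state is $(i,\xi)$. The index $i$ has probabilities $p_i$, and $\xi$ is independent of $i$ with the standard logistic distribution function $\Lambda$. A plan is $(x,e)\in\{q,r\}\times\{0,1\}$. Set
$$u=e,\qquad c=t_i^x\,e+(L^2+L\xi)\mathbf 1\{x=r\},\qquad R=2L^2.$$
The information structure $J$ reveals $x$ and nothing else.

Any rule, on $J$ or on a garbling of $J$, induces retention probabilities $\rho(q)$ and $\rho(r)$. Put $w=R[\rho(r)-\rho(q)]$.

Given policy $x$, the agent almost surely chooses $e=\mathbf 1\{\theta>t_i^x\}$. Define
$$b_i(\theta)=(\theta-t_i^r)^+-(\theta-t_i^q)^+,$$
so that $|b_i|\le B$. He reforms when $b_i(\theta)+w>L^2+L\xi$. Therefore
$$P(x=r\mid\theta,i)=\Lambda\big(s+b_i(\theta)/L\big),\qquad\text{where }s=w/L-L.\tag{7}$$

*What reform reveals.* Since $|\Lambda''|\le\Lambda'$, we have $\Lambda'(s+d)\le\exp(|d|)\Lambda'(s)$. Taylor's theorem then gives
$$|\Lambda(s+d)-\Lambda(s)-\Lambda'(s)d|\le2d^2\Lambda'(s)\qquad\text{for all $s$ and all }|d|\le1.$$
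Also $\sum_ip_ib_i'=D$ almost everywhere. Using $Eg=0$ and Lemma 1,
$$E[g;x=r]=\frac{\Lambda'(s)}L\Big(\kappa\int D\,dF^*+\zeta\Big),\qquad|\zeta|\le\frac{2B^2E|g|}L.\tag{8}$$
For large $L$, then, $E[g;x=r]$ has the strict sign of $\int D\,dF^*$ for *every* value of $w$.

*What reform delivers.* Put $U_x=\sum_ip_iF((t_i^x,\infty))$, so that $U_r-U_q=\int D\,dF$. Let $\eta_L=\Lambda(1-L)$, which tends to zero.

By (7), the agent reforms with probability at most $\eta_L$ if $w\le0$, and with probability at least $1-\eta_L$ if $w=R$. Hence
$$|U-U_q|\le\eta_L\ \text{ if }w\le0,\qquad|U-U_r|\le\eta_L\ \text{ if }w=R.\tag{9}$$

**Lower bound on $W^c-W^d$.** Use the function $D$ from Lemma 3. By (8), $E[g;x=r]<0$ under every rule.

Consider any equilibrium under any garbling. Its selection payoff is nonnegative, because the principal could always replace the agent. That payoff equals $(w/R)E[g;x=r]$. Hence $w\le0$, and $W^d\le U_q+\eta_L$.

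Commitment allows $w=R$, so $W^c\ge U_r-\eta_L$. It follows that
$$W^c-W^d>\Delta-\varepsilon-2\eta_L.$$

**Lower bound on $W^d-W$.** Use $-D$ instead, which exchanges $t_i^r$ and $t_i^q$. Now $E[g;x=r]>0>E[g;x=q]$ under every rule. Every equilibrium under $J$ therefore has $w=R$, and $W\le U_r+\eta_L$.

The uninformative garbling has an equilibrium with $w=0$, so $W^d\ge U_q-\eta_L$. Since now $U_q-U_r>\Delta-\varepsilon$,
$$W^d-W>\Delta-\varepsilon-2\eta_L.$$

Let $L\to\infty$ and then $\varepsilon\to0$. The lower bound on $W^c-W$ follows from (2). ∎

### A.4 Proof of Proposition 2

Under the linear index, the equation in Lemma 4 reads $kf'(t)=-(t-E\theta)f(t)$. Its probability density solutions are exactly the normal densities. By Theorem 1, statements 1–4 are equivalent.

When $F$ is normal, $U(\beta)=\Psi(\rho)/\kappa$ for every best response $\beta$ to $\rho$. Proposition 1 then shows that every optimal commitment rule is an equilibrium rule.

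Statement 3 implies statement 5, since Semi-Transparency is a garbling of Full-Transparency. It remains to construct the claimed reform problem when $F\ne F^*$.

**Step 1: Two intervals.** For $R>0$ and $j\in\mathbb Z$, let
$$I_j=[jR,(j+1)R),\qquad N_j=[(j-2)R,(j+3)R].$$
Let $m_j$ and $M_j$ be the infimum and supremum of $f^*$ on $N_j$. We claim that for some $R$, $i$ and $j$,
$$F(I_i)\,m_j>F(I_j)\,M_i.\tag{10}$$

The total variation $T$ of $f^*$ is at most $E|g|/\kappa$. The sets $N_j$ split into five families, each with disjoint interiors, so $\sum_j(M_j-m_j)\le5T$. Also $Rm_j\le F^*(I_j)\le RM_j$.

Suppose (10) always fails, and fix a bounded open interval $O$. Sum the reverse inequality over all $i$ and over those $j$ with $I_j\subset O$. Multiplying by $R$ gives
$$F^*\Big(\bigcup_{I_j\subset O}I_j\Big)-5RT\le F(O)(1+5RT).$$
Letting $R\to0$ yields $F^*(O)\le F(O)$. This extends to all open sets and, by regularity, to all Borel sets. Both measures have mass one, so $F^*=F$, a contradiction.

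By (10), we can choose positive $p_0,p_1$ summing to one, and then $\eta\in(0,\frac12)$, such that
$$p_0F(I_i)>p_1F(I_j),\qquad(1-2\eta)p_1m_j>(1+2\eta)p_0M_i.\tag{11}$$

**Step 2: The problem.** The reform is mandatory, and the agent chooses a method $e\in\{0,1\}$. The state $\omega\in\{0,1\}$ has probabilities $p_0,p_1$. The office rent is $R$.

Say that the agent *matches* if $e=\omega$. The reform succeeds with probability $\frac12+\eta$ if he matches and $\frac12$ otherwise. Let $u=\mathbf 1\{e=\omega\}$, which is the probability of success rescaled to $[0,1]$. Let $c=t_\omega\mathbf 1\{e=\omega\}$, with $t_0=iR$ and $t_1=(j+1)R$.

Under any rule, the agent in state $\omega$ matches when $\theta$ exceeds a threshold $\tau_\omega$, and does not match below it. Here $|\tau_\omega-t_\omega|\le R$. However he breaks ties, the quantity
$$H_\omega=E[g(\theta)\mathbf 1\{e=\omega\}\mid\omega]$$
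lies between $h(\tau_\omega)$ and $h(\tau_\omega-)$. The thresholds $\tau_0$ and $\tau_1$ are interior to $N_i$ and $N_j$, respectively. Hence
$$0\le H_0\le\kappa M_i,\qquad H_1\ge\kappa m_j>0.$$

**Step 3: Semi-Transparency.** We have
$$E[g;\text{success}]=\eta(p_0H_0+p_1H_1)=-E[g;\text{failure}]>0.$$
In every equilibrium, the principal retains exactly after success. Thus $\tau_\omega=t_\omega-\eta R$, and
$$U\ge p_0F([t_0,\infty))+p_1F([t_1,\infty)).$$

**Step 4: Full-Transparency.** Let $\ell_y\in\{\frac12-\eta,\frac12+\eta\}$ be the probability of outcome $y$ after a match. By (11), for both outcomes,
$$E[g;e=1,y]=p_1H_1\ell_y-\tfrac12p_0H_0>0,\qquad E[g;e=0,y]=p_0H_0\ell_y-\tfrac12p_1H_1<0.$$
In every equilibrium, the principal retains exactly after $e=1$, whatever the outcome. Thus
$$U\le p_0F([t_0+R,\infty))+p_1F([t_1-R,\infty)).$$
This is below the bound in Step 3 by $p_0F(I_i)-p_1F(I_j)>0$. ∎

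### A.5 Proof of Proposition 3

**Part 1.** The distribution $F^*$ has no atoms, so taking $I$ to be a point gives the lower bound.

With two types, take $\lambda=\max\{\pi,1-\pi\}$. The distribution $F^*$ is supported between the two types. An interval containing both has $F(I)-\lambda F^*(I)=1-\lambda\le\lambda$. For every other interval, both $F(I)$ and $\lambda F^*(I)$ lie in $[0,\lambda]$.

**Part 2.** Under the linear index, $\Delta$ is unchanged by increasing affine transformations of $\theta$.

For the uniform distribution on $[0,1]$, we have $f^*(t)=6t(1-t)$. At $\lambda=8/9$, the cumulative function of $F-\lambda F^*$ is monotone between the consecutive points $0,\frac14,\frac34,1$. Its values there are $0,\frac19,0,\frac19$. The supremum in (3) is therefore $1/9$. A smaller $\lambda$ does worse on $[0,1]$, and a larger one does worse on $[\frac14,\frac34]$.

For the standard exponential distribution, $f^*(t)=t\exp(-t)$ on $t\ge0$. At $\lambda=1$, the cumulative function is $t\exp(-t)$, with range $[0,\exp(-1)]$. A smaller $\lambda$ does worse on $[0,1]$, and a larger one does worse on $[1,\infty)$.

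**Part 3.** Let $Y=(X_2+\dots+X_n)/\sqrt n$. Let $X^*$ be independent of $Y$ and have the zero-bias distribution of $X_1$. For Lipschitz $v$, symmetry and Lemma 1 applied conditionally on $Y$ give
$$E[\theta v(\theta)]=\sqrt n\,E[X_1v(Y+X_1/\sqrt n)]=E[v'(Y+X^*/\sqrt n)].$$
So $F^*$ is the law of $Y+X^*/\sqrt n$, as in Goldstein and Reinert (1997). Integrating the density of $X^*$ gives $E|X^*|=\gamma/2$. Also $E|X_1|\le1\le\gamma$.

The Berry–Esseen inequality holds with constant less than one (van Beek, 1972). Hence the distribution function of $Y$ is uniformly within $\gamma/\sqrt{n-1}$ of that of $N(0,(n-1)/n)$. The latter has Lipschitz constant $\sqrt{n/(2\pi(n-1))}$, where $\pi$ is here the mathematical constant. Conditioning on $X_1$ and on $X^*$ gives
$$\sup_t|F((-\infty,t])-F^*((-\infty,t])|\le\frac{2\gamma}{\sqrt{n-1}}+\frac{E|X_1|+E|X^*|}{\sqrt{2\pi(n-1)}}\le\frac{3\gamma}{\sqrt{n-1}}.$$
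The discrepancy on any interval is at most twice this amount. Take $\lambda=1$. ∎

### A.6 Proof of Proposition 4

Suppose first that $S(\rho,\beta)\ge0$. Let the report say "pass" with probability $\rho(z)$. If the principal retains exactly after a pass, $\beta$ remains a best response.

Against $\beta$, retaining with probability $\sigma_1$ after a pass and $\sigma_0$ after a fail gives selection payoff $(\sigma_1-\sigma_0)S(\rho,\beta)$. Following the report is therefore optimal, and the total payoff is reproduced exactly.

Suppose next that $S(\rho,\beta)<0$. Apply the same construction to the equilibrium $(\rho^*,\beta^*)$ of Proposition 1. Its selection payoff is nonnegative. By (6), its policy payoff is at least $U(\beta)-\Delta$.

For sharpness, take the problems used to bound $W^c-W^d$ in Section A.3. Under every rule, $|S|\le|E[g;x=r]|$. By (8), this tends to zero uniformly over rules as $L\to\infty$. The gap in total payoffs thus has the same limiting lower bound as the gap in policy payoffs. ∎

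### A.7 Proof of Proposition 5

Set $g=-f'/f$ where $f>0$, and $g=0$ elsewhere. Since $f'=0$ almost everywhere on $\{f=0\}$, we have $gf=-f'$ almost everywhere. The required moment condition on $g$ follows from the hypothesis.

Both $f$ and $f'$ are integrable, so $f$ vanishes at $\pm\infty$. Hence $Eg=0$, $h=f$ and $\kappa=\int h=1$, and (1) holds. Lemma 4 gives $\Delta=0$. It also shows that every index with $\Delta=0$ is $F$-almost surely a positive multiple of this one. Theorem 1 completes the proof. ∎

## Appendix B: Model Robustness

### B.1 Off-path beliefs

Suppose that with probability $\varepsilon\in(0,1)$ the agent trembles and follows an exogenous strategy $\beta_0$. This strategy may depend on his type in any way. With finitely many plans it can put every feasible signal on the path, so that Bayes' rule determines all beliefs.

**Proposition 6 (Trembles).** *For every $\beta_0$ and $\varepsilon$, the perturbed game has an equilibrium with policy payoff at least*
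$$W^c(J)-\Delta-\varepsilon\big(1+2R\,E|g|/\kappa\big),$$
*where $W^c(J)$ refers to the unperturbed game.*

*Proof.* In Section A.2, replace $\Psi$ by
$$\Psi_\varepsilon(\rho)=(1-\varepsilon)\Psi(\rho)+\varepsilon R\,S(\rho,\beta_0).$$
The added term is affine and sequentially weak-star continuous, so a maximizer $\rho_\varepsilon$ exists.

The directional derivative at $\rho_\varepsilon$ toward $\rho$ is $R$ times the change in $(1-\varepsilon)S(\cdot,\beta_\rho)+\varepsilon S(\cdot,\beta_0)$. This is the principal's selection payoff in the perturbed game. The same minimax argument therefore yields an equilibrium $(\rho_\varepsilon,\beta_\varepsilon)$.

The values of $S(\cdot,\beta_0)$ lie in an interval of length $E|g|$. Hence, for every $\rho$,
$$(1-\varepsilon)[\Psi(\rho)-\Psi(\rho_\varepsilon)]\le\varepsilon R\,E|g|.$$
The first inequality in (6) holds for any two rules and best responses. Since $\lambda\le2$, it gives
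$$(1-\varepsilon)U(\beta_\varepsilon)\ge(1-\varepsilon)(W^c-\Delta)-2\varepsilon R\,E|g|/\kappa.$$
The policy payoff in the perturbed game is at least the left side, and $W^c-\Delta\le1$. ∎

### B.2 Multidimensional preferences

Suppose plans and states are finite, and view $u\ne0$ as a vector indexed by $(a,\omega)$. Let the agent's entire payoff vector $v$, apart from the office rent, be private information. Assume that $v$ is independent of $\omega$ and jointly normal with nonsingular covariance matrix $\Sigma$. Define congruence as the regression coefficient
$$\theta=\frac{u^\top\Sigma^{-1}v}{u^\top\Sigma^{-1}u}.$$
Then $\operatorname{Cov}(v,\theta)=u\operatorname{Var}\theta$, so the residual $v-\theta u$ is independent of $\theta$.

Adding the residual to the state and setting $c=\theta u-v$ gives the model of Section 2 with a normal pool. Thus $W=W^c$ for every such population, provided the principal's selection index is $\theta-E\theta$.

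### B.3 Two limits of the results

**Transparency can reduce selection in a normal pool.** Let $\theta$ be standard normal with density $\varphi$, and use the linear index. Let $a\in\{0,1\}$, $u=a$, $c=0$ and $R=3$. If choosing $a=1$ raises the expected office rent by $w$, the agent chooses it when $\theta>-w$. Then $E[g;a=1]=\varphi(w)>0$.

When $a$ is observed, every equilibrium has $w=3$ and $S=\varphi(3)$. Now consider a report that passes $a=1$ with probability $1/3$ and never passes $a=0$. It yields $w=1$ and $S=\varphi(1)/3>\varphi(3)$. For large $\alpha$, garbling therefore raises the total payoff, although it lowers the policy payoff.

**The condition $Eg=0$ cannot be dropped.** Suppose $Eg\ne0$. Let $a\in\{0,1\}$, $u=a$ and $c=ta$ with $t>0$. A binary signal equals one with probability $\frac12+\eta a$, where $0<\eta<|Eg|/(2E|g|)$.

After either signal, the posterior mean of $g$ has the sign of $Eg$. Equilibrium retention therefore ignores the signal, and $W\le F([t,\infty))$. With $R=2t/\eta$, commitment achieves at least $F((-t,\infty))$. As $t\to\infty$, the value of commitment approaches the entire policy stake, whatever the distribution $F$.
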